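# Reverse Radius Theorems for Subregularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Radius theorems, such as those of Gfrerer and Kruger for metric subregularity, measure the smallest perturbation that destroys a regularity property. We ask for the smallest perturbation that creates it. Every closed-graph mapping between Banach spaces can be made subregular, globally and with a prescribed constant $\alpha$, by adding a function whose Lipschitz constant exceeds $(1+\sqrt3)\alpha$ by as little as one wishes. The factor $1+\sqrt3$ is optimal. The optimal factor is $2$ over finite-dimensional domains, and $1$ for firmly calm perturbations. Semismooth\* perturbations may be unable to create subregularity at all. In Hilbert spaces, with a larger factor, the perturbation can be a gradient.

## 1 Introduction

This paper belongs to the study of the distance between well-posed and ill-posed problems begun by Dontchev, Lewis & Rockafellar [4]. The model result is the Eckart–Young theorem: a nonsingular matrix $A$ lies at distance $1/\|A^{-1}\|$ from the singular matrices. Analogues for metric regularity, strong regularity and strong subregularity of set-valued mappings can be found in [4, 5, 9].

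Metric subregularity behaves differently, since an arbitrarily small perturbation can destroy it. Its radius was estimated in finite dimensions by Dontchev, Gfrerer, Kruger & Outrata [3], building on Gfrerer [7]. Gfrerer & Kruger [8] extended the estimates to Banach and Asplund spaces. Besides Lipschitz continuous perturbations, they considered *firmly calm* and *semismooth\** ones.

All these results start from a well-posed problem. We ask the reverse question: *how far is an arbitrary mapping from the subregular ones?* For matrices, the reverse question is trivial because nonsingular matrices are dense. For nonlinear mappings it is not. A continuous function on the real line can be at infinite Lipschitz distance from all regular and all strongly subregular functions; see Remark 5.3.

The positive results known to us rely on special structure. Polyhedral mappings are always subregular [13]. Tame mappings between finite-dimensional spaces are regular for almost every right-hand side [11], although moving the right-hand side generally loses the reference solution. A scalar inequality $\varphi(x)\le0$ acquires an error bound when a multiple of the distance to its solution set is added to $\varphi$, but this device uses the order of $\mathbb R$. The variational principles of Ekeland [6] and Borwein & Preiss [1] need no such structure. However, they produce one well-behaved point, whereas subregularity concerns all nearby approximate solutions simultaneously. To the best of our knowledge, the question has not been considered for general mappings.

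Our main Theorem 4.1 shows that closedness of the graph suffices. After an arbitrarily small Lipschitz continuous perturbation, which keeps all existing solutions, every generalized equation satisfies a global error bound. Theorems 4.2 and 4.6 give the worst-case cost of reaching subregularity modulus $\alpha>0$:

| Perturbations | Worst-case cost |
|---|---|
| calm or firmly calm | $\alpha$ |
| Lipschitz, over all finite-dimensional domains | $2\alpha$ |
| Lipschitz, over all Banach spaces | $(1+\sqrt3)\alpha$ |
| firmly calm semismooth\*, Lipschitz semismooth\*, $C^1$, linear | $+\infty$ |

In Theorem 4.4 we show that in Hilbert spaces the perturbation can be a gradient. As a consequence, every $C^1$ function has a small $C^{1,1}$ perturbation whose critical set admits a global error bound.

Our perturbations are sums of bumps supported on disjoint balls. Such sums are used in [8, 9, 10] to destroy regularity properties. Here the bumps turn selected Ekeland points of the residual into isolated solutions, and the main difficulty is the selection. In finite dimensions we combine Plesník's greedy rule for the weighted $p$-centre problem [12] with compactness. In general this rule has no first step, and we replace it by a layered construction. The construction covers some points in two steps, as in the theorem of Chvátal & Lovász [2] on directed graphs. An infinite descent argument shows that the resulting loss, from $2$ to $1+\sqrt3$, cannot be avoided by any perturbation.

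Section 2 collects definitions and the known results that we use. Section 3 proves the selection theorem. The main results are formulated and illustrated in Section 4, and proved in Section 5.

## 2 Preliminaries

**Notation and basic conventions.** Throughout, $X$ and $Y$ are real Banach spaces, and $B_r(x)$ is the open ball with centre $x$ and radius $r$. Products carry the sum norm, and their duals the maximum norm. We set $\inf\varnothing=+\infty$, so that $d(x,\varnothing)=+\infty$. A mapping $F:X\rightrightarrows Y$ may have empty values. Its graph is denoted by $\operatorname{gph}F$.

**Subregularity, calmness and semismoothness\*.** A mapping $F$ is *subregular* at $(\bar x,\bar y)\in\operatorname{gph}F$ if, for some $\alpha>0$,
$$\alpha\, d(x,F^{-1}(\bar y))\le d(\bar y,F(x))\quad\text{for all }x\text{ near }\bar x .$$
The supremum of such $\alpha$ is the modulus $\operatorname{srg}F(\bar x,\bar y)$, which is $0$ if there is no such $\alpha$. Subregularity is *strong* if $\bar x$ is isolated in $F^{-1}(\bar y)$. The mapping is *regular* if the inequality holds with every $y$ near $\bar y$ in place of $\bar y$, with a common $\alpha$ and a common neighbourhood of $\bar x$.

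For $f:X\to Y$, put
$$\operatorname{lip}f(\bar x):=\limsup_{x,x'\to\bar x,\ x\ne x'}\frac{\|f(x)-f(x')\|}{\|x-x'\|},\qquad \operatorname{clm}f(\bar x):=\limsup_{\bar x\ne x\to\bar x}\frac{\|f(x)-f(\bar x)\|}{\|x-\bar x\|}.$$
The function is *calm* at $\bar x$ if $\operatorname{clm}f(\bar x)<\infty$. For a set $\Omega$, a point $w\in\Omega$ and $\delta\ge0$, let $N_{\Omega,\delta}(w)$ be the set of functionals $w^*$ with
$$\limsup_{\Omega\setminus\{w\}\ni w'\to w}\frac{\langle w^*,w'-w\rangle}{\|w'-w\|}\le\delta .$$
For $\delta=0$ this is the Fréchet normal cone $N_\Omega(w)$.

**Definition 2.1** ([8]). Let $f:X\to Y$ and $\bar w:=(\bar x,f(\bar x))$.

1. $f$ is *firmly calm* at $\bar x$ if it is calm at $\bar x$ and locally Lipschitz on a punctured neighbourhood of $\bar x$.
2. $f$ is *semismooth\** at $\bar x$ if for each $\varepsilon>0$ there is a $\delta>0$ such that $|\langle w^*,w-\bar w\rangle|\le\varepsilon\|w-\bar w\|$ whenever $w\in\operatorname{gph}f\cap B_\delta(\bar w)$, $w^*\in N_{\operatorname{gph}f,\delta}(w)$ and $\|w^*\|=1$.

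By [8, Proposition 4.6], $f$ is semismooth\* at $\bar x$ if it is differentiable on a punctured neighbourhood of $\bar x$ and
$$f(x)-f(\bar x)-\nabla f(x)(x-\bar x)=o(\|x-\bar x\|).\tag{2.1}$$

**Radii and reverse radii.** We use the classes $\mathcal F_{clm}$, $\mathcal F_{fclm}$ and $\mathcal F_{lip}$ of functions that vanish at $\bar x$ and are, respectively, calm at $\bar x$, firmly calm at $\bar x$, and Lipschitz continuous around $\bar x$. The suffix $+ss^*$ adds semismoothness\* at $\bar x$. With the linear and $C^1$ functions included, we have
$$\mathcal F_{lin}\subset\mathcal F_{C^1}\subset\mathcal F_{lip+ss^*}\subset\mathcal F_{fclm+ss^*},\qquad \mathcal F_{lip}\subset\mathcal F_{fclm}\subset\mathcal F_{clm}.$$
The size $\operatorname{mod}f(\bar x)$ of a perturbation is $\operatorname{lip}f(\bar x)$ for $\mathcal F_{lip}$ and its subclasses, and $\operatorname{clm}f(\bar x)$ for the other classes. The *radius of subregularity* is
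$$\operatorname{rad}_{\mathcal P}F(\bar x,\bar y):=\inf\{\operatorname{mod}f(\bar x)\mid f\in\mathcal F_{\mathcal P},\ \operatorname{srg}(F+f)(\bar x,\bar y)=0\}.$$
The next statement, needed only in Example 4.8, is contained in [8, Proposition 5.2 and Theorem 5.5].

**Theorem 2.2.** *Let $X$ and $Y$ be Asplund spaces and $\operatorname{gph}F$ be closed. Let $\operatorname{srg}_1F(\bar x,\bar y)$ be the lower limit of*
$$\max\Big\{\frac{\|y-\bar y\|}{\|x-\bar x\|},\ \|x^*\|\Big\}$$
*as $\bar x\ne x\to\bar x$, over $y\in F(x)$ and $(x^*,-y^*)\in N_{\operatorname{gph}F}(x,y)$ with $\|y^*\|=1$. Then*
$$\operatorname{srg}_1F(\bar x,\bar y)\le\operatorname{rad}_{lip}F(\bar x,\bar y)\le2\operatorname{srg}_1F(\bar x,\bar y).$$

We study the *reverse radii*
$$\operatorname{dist}^\alpha_{\mathcal P}F(\bar x,\bar y):=\inf\{\operatorname{mod}f(\bar x)\mid f\in\mathcal F_{\mathcal P},\ \operatorname{srg}(F+f)(\bar x,\bar y)>\alpha\},\qquad\alpha\ge0 .$$
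For $\alpha=0$ this is the distance from $F$ to subregularity.

We use Ekeland's principle [6] in the following form.

**Lemma 2.3.** *Let $(M,d)$ be a complete metric space, $\psi:M\to[0,\infty)$ be continuous, and $a\in M$. There is a $b\in M$ such that $\psi(b)+d(a,b)\le\psi(a)$ and $\psi(b)\le\psi(w)+d(w,b)$ for all $w\in M$.*

## 3 Nets with variable radii

In this section, $(E,d)$ is a metric space, $h:E\to(0,\infty)$ is $1$-Lipschitz, $L>2$, and $\rho:=L-1$.

We say that $x,z\in E$ *conflict*, and write $x\sim z$, if
$$L\,d(x,z)<h(x)+h(z).$$
Every point conflicts with itself. We write $x\sim W$ if $x$ conflicts with some point of $W$. A set is *separated* if no two of its distinct points conflict.

**Definition 3.1.** An *$L$-net* is a separated set $Z\subset E$ such that $d(x,Z)\le h(x)$ for all $x\in E$.

**Lemma 3.2.**

1. *If $x\sim z$, then $h(z)<3h(x)$.*
2. *If $x\sim z$ and $h(z)\le qh(x)$, then $d(x,z)<(1+q)h(x)/L$. In particular, if $x\sim z$ and $h(z)\le\rho h(x)$, then $d(x,z)<h(x)$.*
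3. *Let $W$ be separated and $C\subset E$. By adding points of $C$, one can extend $W$ to a separated set with which every point of $C$ conflicts.*

*Proof.* If $x\sim z$, then $L(h(z)-h(x))<h(x)+h(z)$. Hence $h(z)<\frac{L+1}{L-1}h(x)<3h(x)$. Assertion 2 follows from the definition of a conflict. For assertion 3, take a maximal separated set between $W$ and $W\cup C$, which exists by Zorn's lemma. ∎

**Theorem 3.3.** *An $L$-net exists in each of the following cases:*

1. *$L>1+\sqrt3$;*
2. *$L>2$ and $E$ is a subset of a finite-dimensional normed space.*

*Proof.* **Case 1.** An $L$-net is also an $L'$-net for every $L'\ge L$, so we may assume $\sqrt3<\rho\le2$. Split $E$ into the layers
$$E_k:=\{x\in E\mid\rho^{2k}\le h(x)<\rho^{2k+2}\},\qquad k\in\mathbb Z .$$
Since $\rho^2>3$, Lemma 3.2(1) shows that conflicting points lie in the same layer or in consecutive layers.

*Step 1: even layers.* For each even $k$ we construct a separated set $W_k\subset E_k$ with two properties.

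- **(a)** If $x\in E_{k-1}$ and $x\sim W_k$, then $d(x,W_k)\le h(x)$.
- **(b)** If $p\in E_k$ and $d(p,W_k)>h(p)$, then there is an $x\in E_{k-1}$ with $x\sim p$, $x\not\sim W_k$ and $\rho h(x)\le h(p)$.

Put $E_k':=\{p\in E_k\mid h(p)<\rho^{2k+1}\}$ and $E_k'':=E_k\setminus E_k'$. Consider the separated subsets of $E_k'$ that satisfy (a) in place of $W_k$. This family contains the empty set and the union of each of its chains. Let $U$ be a maximal member, and set
$$C:=\{p\in E_k''\mid\text{every }x\in E_{k-1}\text{ with }x\sim p\text{ satisfies }x\sim U\}.$$
Let $W_k$ be obtained from $U$ and $C$ by Lemma 3.2(3). By the definition of $C$, a point of $E_{k-1}$ conflicts with $W_k$ if and only if it conflicts with $U$. Hence $W_k$ satisfies (a).

To check (b), let $p\in E_k$ and $d(p,W_k)>h(p)$.

Suppose first that $p\in E_k'$. Then $h\le\rho h(p)$ on $U$, so $p\not\sim U$ by Lemma 3.2(2). Thus $U\cup\{p\}$ is separated and strictly larger than $U$, and it must violate (a). So there is an $x\in E_{k-1}$ with $x\sim U\cup\{p\}$ and $d(x,U\cup\{p\})>h(x)$. Since $U$ satisfies (a), we have $x\not\sim U$. Therefore $x\not\sim W_k$ and $x\sim p$. As $d(x,p)>h(x)$, Lemma 3.2(2) gives $h(p)>\rho h(x)$.

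Suppose now that $p\in E_k''$. Then $h\le\rho h(p)$ on $W_k$, so $p\not\sim W_k$, and consequently $p\notin C$. Thus some $x\in E_{k-1}$ satisfies $x\sim p$ and $x\not\sim U$, hence $x\not\sim W_k$. Moreover, $\rho h(x)<\rho^{2k+1}\le h(p)$. This proves (b).

*Step 2: odd layers.* The union $W$ of the sets $W_k$ with $k$ even is separated. Put $q:=\rho^2-2>1$. For each odd $k$, split $E_k$ into the finitely many slices
$$\{x\in E_k\mid q^j\rho^{2k}\le h(x)<q^{j+1}\rho^{2k}\},\qquad j=0,1,\dots$$
Starting from $W$, apply Lemma 3.2(3) to these slices in order of increasing $j$. Let $W_k$ be the set of added points. Different odd layers do not conflict, so $Z:=\bigcup_{k\in\mathbb Z}W_k$ is separated.

*Step 3: covering.* Let $k$ be odd and $x\in E_k$. If $x\sim W_{k+1}$, then $d(x,Z)\le h(x)$ by (a). Otherwise $x$ conflicts with a point $z\in Z$ that lies in $W_{k-1}$, in an earlier slice of $E_k$, or in the slice of $x$. In each case $h(z)\le qh(x)$. Since $(1+q)/L=\rho-1\le1$, we obtain
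$$d(x,Z)<(\rho-1)h(x)\le h(x)\qquad\text{if }x\not\sim W_{k+1}.\tag{3.1}$$

Let $k$ be even, $p\in E_k$ and $d(p,W_k)>h(p)$. Take $x$ as in (b). Lemma 3.2(2) gives $d(p,x)<(1+1/\rho)h(p)/L=h(p)/\rho$, and (3.1) applies to $x$. Hence
$$d(p,Z)<\frac{h(p)}\rho+(\rho-1)\frac{h(p)}\rho=h(p).$$
Thus $Z$ is an $L$-net.

**Case 2.** Choose $\eta>0$ with $\eta+2(1+\eta)/L\le1$. Let $N$ be a maximal subset of $E$ whose distinct points satisfy $d(u,u')\ge\eta\min\{h(u),h(u')\}$. For each $x\in E$ there is a $u\in N$ with $d(x,u)\le\eta h(x)$, and then $h(u)\le(1+\eta)h(x)$.

Fix $u\in N$. By Lemma 3.2(1), the points of $N$ that conflict with $u$ lie within $2h(u)$ of $u$ and are at least $\eta h(u)/3$ apart. As the space is finite-dimensional, there are only finitely many of them.

For a finite set $A\subset N$, let $\mathcal K(A)$ be the family of separated sets $Z\subset N$ such that each $u\in A$ conflicts with some $z\in Z$ satisfying $h(z)\le h(u)$. This family is nonempty: following [12], scan $A$ in order of increasing $h$ and keep each point that conflicts with no point kept before. By the preceding paragraph, $\mathcal K(A)$ is closed in the compact space $\{0,1\}^N$. Also, $\mathcal K(A)\cap\mathcal K(A')=\mathcal K(A\cup A')$. Hence some $Z$ belongs to all these families. With $x$ and $u$ as above,
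$$d(x,Z)\le\eta h(x)+2h(u)/L\le h(x).\qquad∎$$

## 4 Reverse radii of subregularity

The theorems of this section are proved in Section 5.

**Theorem 4.1.** *Let $F:X\rightrightarrows Y$ have a nonempty closed graph, and let $\bar y\in Y$, $\alpha>0$ and $\varepsilon>0$. Suppose that $\gamma>(1+\sqrt3)\alpha$, or that $\dim X<\infty$ and $\gamma>2\alpha$. Then there is a function $f:X\to Y$, Lipschitz continuous on $X$ with constant $\gamma$, such that for all $x\in X$*
$$\alpha\,d\big(x,(F+f)^{-1}(\bar y)\big)\le d\big(\bar y,F(x)+f(x)\big),\tag{4.1}$$
$$\|f(x)\|\le(1+\varepsilon)\min\big\{d(\bar y,F(x)),\ \alpha\,d(x,F^{-1}(\bar y))\big\}.\tag{4.2}$$
*Moreover, $F+f$ is strongly subregular at $(z,\bar y)$ for every $z\in(F+f)^{-1}(\bar y)\setminus F^{-1}(\bar y)$.*

By (4.2), all solutions of $\bar y\in F(x)$ are kept, and the perturbation is small wherever the original residual is small. The next theorem shows that the constants are exact.

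**Theorem 4.2.** *Let $F:X\rightrightarrows Y$ have a closed graph, $(\bar x,\bar y)\in\operatorname{gph}F$, and $\alpha\ge0$. Then*
$$\operatorname{dist}^\alpha_{clm}F(\bar x,\bar y)\le\operatorname{dist}^\alpha_{fclm}F(\bar x,\bar y)\le\alpha,\tag{4.3}$$
$$\operatorname{dist}^\alpha_{lip}F(\bar x,\bar y)\le2\alpha\quad\text{if }\dim X<\infty,\tag{4.4}$$
$$\operatorname{dist}^\alpha_{lip}F(\bar x,\bar y)\le(1+\sqrt3)\alpha.\tag{4.5}$$
*For every $\alpha>0$, these estimates are sharp in the following sense.*

1. *For all nonzero $X$ and $Y$, some closed-graph mapping gives equalities in (4.3).*
2. *For the Euclidean space $X=\mathbb R^n$ and $Y=\mathbb R$, some closed-graph mapping satisfies $\operatorname{dist}^\alpha_{lip}F(\bar x,\bar y)\ge\frac{2n}{n+1}\alpha$.*
3. *For $X=Y=\ell_\infty$, some closed-graph mapping gives equality in (4.5).*

**Remark 4.3.**

1. Taking $\alpha=0$, we see that every closed-graph mapping is at Lipschitz distance zero from subregularity. No Asplund assumption is needed.
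2. The lower estimates allow every perturbation in the class and ask only for local subregularity. Thus the global conclusions of Theorem 4.1 cost nothing extra in the worst case.
3. We do not know the best factor in (4.5) when $X$ and $Y$ are restricted to Hilbert or Asplund spaces. By Theorem 4.2 it lies in $[2,1+\sqrt3]$.

When $\bar y\in F(x)$ is an optimality condition, one wants the perturbation to come from a change of the objective function.

**Theorem 4.4.** *Let $X=Y$ be a Hilbert space, and let $F,\bar y,\alpha,\varepsilon$ be as in Theorem 4.1. Then the conclusions of that theorem hold with $\gamma=18\alpha$ and $f=\nabla g$ for some Fréchet differentiable function $g:X\to\mathbb R$.*

We have not optimized the factor $18$. Taking $F=\nabla\varphi$ and $\bar y=0$ gives the following statement, which requires neither convexity nor compactness.

**Corollary 4.5.** *Let $\varphi$ be a $C^1$ function on a Hilbert space $X$, and let $\gamma>0$. There is a function $g$ with $\gamma$-Lipschitz gradient such that the critical set $K$ of $\varphi+g$ contains that of $\varphi$, and*
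$$d(x,K)\le\frac{18}\gamma\,\|\nabla(\varphi+g)(x)\|\qquad\text{for all }x\in X.$$

For the semismooth\* classes the answer is negative, even if the mapping itself is semismooth\*.

**Theorem 4.6.** *There is a continuous function $F_0:\mathbb R\to\mathbb R$ with $F_0(0)=0$, semismooth\* at $0$, such that $F_0+f$ is not subregular at $(0,0)$ for any $f\in\mathcal F_{fclm+ss^*}$. Hence $\operatorname{dist}^0_{\mathcal P}F_0(0,0)=+\infty$ when $\mathcal P$ is $fclm+ss^*$, $lip+ss^*$, $C^1$ or $lin$.*

The next two examples show two ways in which Theorem 4.1 cannot be strengthened.

**Example 4.7** (New solutions are unavoidable). Let $F(x):=\{y\in\mathbb R\mid|y|\ge x^2\}$ for $x\in\mathbb R$, so that $F^{-1}(0)=\{0\}$. If $0$ is isolated in $(F+f)^{-1}(0)$, then $|f(x)|<x^2$ for all small $x\ne0$. Hence $d(0,F(x)+f(x))\le x^2$, and $F+f$ is not subregular at $(0,0)$.

**Example 4.8** (The restored property need not be stable). Let $F(x):=F_0(x)+x^2\omega(x)$, where $F_0$ is given by (5.8) below and $\omega$ is bounded, continuous and nowhere differentiable. Let $f\in\mathcal F_{lip}$.

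On some interval $(0,\delta)$, the function $F+f$ is differentiable only on a null set. It is therefore monotone on no subinterval, and its local minimizers are dense in $(0,\delta)$. It also has positive zeros tending to $0$, because $F_0(x)/x$ is unbounded above and below as $x\downarrow0$. Hence there are local minimizers $x_k\downarrow0$ with $(F+f)(x_k)/x_k\to0$. At each of them, $(0,-1)$ is a Fréchet normal to the graph.

By Theorem 2.2, $\operatorname{rad}_{lip}(F+f)(0,0)=0$ for every $f\in\mathcal F_{lip}$. Together with Theorem 4.2, this shows that the subregular and the non-subregular mappings are both dense in $F+\mathcal F_{lip}$ with respect to the Lipschitz modulus.

## 5 Proofs of the estimates for the reverse radii

Replacing $F$ by $(F-\bar y)/\alpha$, we may assume $\bar y=0$ and $\alpha=1$ in Theorems 4.1 and 4.4 and in the sharpness assertions of Theorem 4.2.

### 5.1 Lipschitz and firmly calm perturbations: the upper estimates

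Put $G:=\operatorname{gph}F$, $S:=F^{-1}(0)$ and
$$h(x):=\inf_{(u,v)\in G}\big(\|v\|+\|x-u\|\big).$$
This function is finite and $1$-Lipschitz, and
$$h(x)\le\min\{d(0,F(x)),\ d(x,S)\}.\tag{5.1}$$
Let $L>1+\sqrt3$, or let $L>2$ if $\dim X<\infty$. Let $\eta\in(0,1)$ and $c:=(1+\eta)/(1-\eta)$. The first lemma selects the new solutions.

**Lemma 5.1.** *There are a set $Z\subset X$ and points $y_z\in F(z)\setminus\{0\}$, $z\in Z$, with the following properties, where $r_z:=\|y_z\|/(cL)$ and $B_z:=B_{r_z}(z)$.*

1. *For every $z\in Z$ we have $\|y_z\|\le c\,h(z)$ and*
$$\|y_z\|\le\|y\|+\|x-z\|+\eta\|y-y_z\|\qquad\text{for all }(x,y)\in G.\tag{5.2}$$
2. *The balls $B_z$ are pairwise disjoint and do not meet $S$.*
3. *$d(x,S\cup Z)\le\|y\|$ for all $(x,y)\in G$.*

*Proof.* The set $G$ is complete in the metric $\|x-u\|+\eta\|y-v\|$. Call $(u,v)\in G$ an *Ekeland point* if
$$\|v\|\le\|y\|+\|x-u\|+\eta\|y-v\|\qquad\text{for all }(x,y)\in G.$$
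Such a point satisfies $(1-\eta)\|v\|\le(1+\eta)(\|y\|+\|x-u\|)$ for all $(x,y)\in G$, whence
$$h(u)\le\|v\|\le c\,h(u).\tag{5.3}$$
Let $E$ be the set of all $u\in X$ such that $(u,v)$ is an Ekeland point for some $v\ne0$. By (5.3), $h>0$ on $E$. Theorem 3.3, applied to $E$ with the metric of $X$, gives an $L$-net $Z\subset E$. For each $z\in Z$ choose an Ekeland point $(z,y_z)$ with $y_z\ne0$. Then assertion 1 holds.

We have $r_z\le h(z)/L$. Since $Z$ is separated, $r_z+r_{z'}\le\|z-z'\|$ for distinct $z,z'\in Z$. By (5.1), $r_z<d(z,S)$. This proves assertion 2.

Let $(x,y)\in G$. Lemma 2.3 gives an Ekeland point $(u,v)$ with $\|v\|+\|x-u\|\le\|y\|$. If $v=0$, then $u\in S$. Otherwise $u\in E$, and $d(u,Z)\le h(u)\le\|v\|$. In both cases assertion 3 follows. ∎

The second lemma describes the admissible shapes of the bumps.

**Lemma 5.2.** *Let $f:X\to Y$ vanish outside $\bigcup_{z\in Z}B_z$ and be $\gamma$-Lipschitz on the closure of each $B_z$. Suppose that, for some $\lambda\ge\max\{c,\ 2+\eta+\eta\gamma\}$,*
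$$f(z)=-y_z\quad\text{and}\quad\|f(x)\|\le\|y_z\|-\lambda\|x-z\|\qquad(z\in Z,\ x\in B_z).\tag{5.4}$$
*Then $f$ satisfies all conclusions of Theorem 4.1, with $c$ in place of $1+\varepsilon$.*

*Proof.* The open balls are disjoint, so $f$ vanishes on their boundaries. Suppose that $x$ and $x'$ do not lie in the same ball. Let $p$ be the point where the segment $[x,x']$ leaves the ball containing $x$, with $p:=x$ if there is no such ball. Define $p'$ in the same way for $x'$. Then $f(p)=f(p')=0$, and
$$\|f(x)-f(x')\|\le\gamma\|x-p\|+\gamma\|x'-p'\|\le\gamma\|x-x'\|.$$
Thus $f$ is $\gamma$-Lipschitz on $X$.

For $x\in B_z$, conditions (5.4) give $\|f(x)\|\le c\,h(z)-c\|x-z\|\le c\,h(x)$. With (5.1), this proves (4.2).

By Lemma 5.1(2) and (5.4), $S\cup Z\subset(F+f)^{-1}(0)$. Let $(x,y)\in G$ and $w:=y+f(x)$. If $x$ lies in no ball, then $w=y$, and Lemma 5.1(3) gives $d(x,S\cup Z)\le\|w\|$.

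Now let $x\in B_z$ and $t:=\|x-z\|$. By (5.4),
$$\|y\|\le\|w\|+\|y_z\|-\lambda t,\qquad\|y-y_z\|\le\|w\|+\|f(x)-f(z)\|\le\|w\|+\gamma t.$$
Substituting these estimates into (5.2), we obtain
$$(1+\eta)\|w\|\ge(\lambda-1-\eta\gamma)t\ge(1+\eta)t.$$
Hence $\|w\|\ge\|x-z\|$. This completes the proof of (4.1). It also shows that $(F+f)^{-1}(0)=S\cup Z$, and that $F+f$ is strongly subregular at $(z,0)$ for each $z\in Z$. ∎

*Proof of Theorem 4.1.* Choose $L$ and $\eta$ as above with $c\le1+\varepsilon$ and $cL\le\gamma$. Decreasing $\gamma$, we may assume $\gamma=cL$. Define
$$f(x):=-\Big(1-\frac{\|x-z\|}{r_z}\Big)y_z\qquad(z\in Z,\ x\in B_z),$$
and $f:=0$ elsewhere. This function is $\gamma$-Lipschitz on each closed ball and satisfies (5.4) with $\lambda=\gamma$. We have $\gamma\ge c$ and $(1-\eta)\gamma=(1+\eta)L\ge2+\eta$. Thus Lemma 5.2 applies. ∎

*Proof of (4.3)–(4.5).* Apply Theorem 4.1 with any $\alpha'>\alpha$ in place of $\alpha$. By (4.2), the resulting $f$ satisfies $f(\bar x)=0$ and $\operatorname{clm}f(\bar x)\le(1+\varepsilon)\alpha'$. It belongs to $\mathcal F_{lip}\subset\mathcal F_{fclm}$, and $\operatorname{srg}(F+f)(\bar x,\bar y)\ge\alpha'>\alpha$. Let $\gamma$ decrease to its lower bound, and let $\varepsilon\downarrow0$ and $\alpha'\downarrow\alpha$. ∎

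### 5.2 Gradient perturbations

We prove Theorem 4.4. Choose $\eta\le1/100$ with $c\le1+\varepsilon$, and put $L:=3/c>1+\sqrt3$. In Lemma 5.1 we then have $r_z=\|y_z\|/3$.

For $x\in B_z$, write $s:=\|x-z\|/r_z$ and, if $x\ne z$, $u:=(x-z)/\|x-z\|$. Define
$$g(x):=-(1-s)^2\langle y_z,x-z\rangle\qquad(z\in Z,\ x\in B_z),$$
and $g:=0$ elsewhere.

If $x'$ lies in no ball and $x\in B_z$, then $|g(x)|\le3(r_z-\|x-z\|)^2\le3\|x-x'\|^2$. Hence $g$ is Fréchet differentiable at $x'$ with zero gradient. Inside $B_z$, the gradient $f:=\nabla g$ is given by $f(z)=-y_z$ and
$$f(x)=-(1-s)^2y_z+2s(1-s)\langle y_z,u\rangle u\qquad(x\ne z).$$
It is continuous on the closed ball. At $x\in B_z\setminus\{z\}$, its derivative in a direction $e$ equals
$$\frac2{r_z}\Big[(1-s)\big(\langle u,e\rangle y_z+\langle y_z,e\rangle u\big)+\langle y_z,u\rangle\big((1-s)e-\langle u,e\rangle u\big)\Big].$$
Since $\|(1-s)e-\langle u,e\rangle u\|\le\|e\|$, the norm of this vector is at most $6\|y_z\|\|e\|/r_z=18\|e\|$. Thus $f$ is $18$-Lipschitz on each closed ball.

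The vector $-f(x)$ is obtained from $y_z$ by multiplying the component along $u$ by $(1-s)(1-3s)$, and the orthogonal component by $(1-s)^2$. Both factors are at most $1-s$. Also, $(1-s)(3s-1)\le1-\frac34s$, because $3s^2-\frac{19}4s+2$ has negative discriminant. Therefore
$$\|f(x)\|\le\Big(1-\frac34s\Big)\|y_z\|=\|y_z\|-\frac94\|x-z\|.$$
As $9/4\ge\max\{c,\ 2+19\eta\}$, Lemma 5.2 applies with $\lambda=9/4$ and $\gamma=18$. ∎

### 5.3 Calm and finite-dimensional perturbations: the lower estimates

We prove assertions 1 and 2 of Theorem 4.2, with $(\bar x,\bar y)=(0,0)$.

For assertion 1, let $F(x):=\{y\mid\|y\|\ge\|x\|\}$. If $f\in\mathcal F_{clm}$ and $\operatorname{clm}f(0)<1$, then $0$ is isolated in $(F+f)^{-1}(0)$. Moreover, $d(0,F(x)+f(x))=\|x\|-\|f(x)\|\le\|x\|$ near $0$. Hence $\operatorname{srg}(F+f)(0,0)\le1$, and so $\operatorname{dist}^1_{clm}F(0,0)\ge1$.

For assertion 2, take $a_0,\dots,a_n\in\mathbb R^n$ at mutual distances $1$, with $3\le\|a_j\|\le5$. Put
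$$F(4^{-k}a_j):=4^{-k}\Big(\frac{2j}{n+1}+2\mathbb Z\Big)\qquad(k\in\mathbb N,\ 0\le j\le n),$$
$F(0):=\mathbb R$, and $F(x):=\varnothing$ otherwise. The graph is closed.

The point $x=4^{-k}a_j$ is at distance at least $4^{-k}$ from the rest of the domain of $F$. On the other hand, $d(0,F(x)+f(x))\le4^{-k}$ for every $f$. So if $\operatorname{srg}(F+f)(0,0)>1$, all points $4^{-k}a_j$ with $k$ large belong to $(F+f)^{-1}(0)$.

The numbers $-4^kf(4^{-k}a_j)$, $0\le j\le n$, are then distinct elements of $\frac2{n+1}\mathbb Z$. Two of them differ by at least $\frac{2n}{n+1}$. Hence $\operatorname{lip}f(0)\ge\frac{2n}{n+1}$. ∎

### 5.4 Lipschitz perturbations: the lower estimate in infinite dimensions

We prove assertion 3 of Theorem 4.2. Put $\kappa:=1+\sqrt3$ and $h_k:=3^{-k/2}$.

*Step 1: the domain.* Let
$$V:=\{(k,t,i)\in\mathbb N^3\mid t\le2k-1\}.$$
We call $k$ the *level* and $i$ the *index* of a vertex. The vertices with fixed $k$ and $t$ form a *column*. Thus level $k$ consists of $2k-1$ infinite columns. Introduce two kinds of edges:

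- any two distinct vertices of one column are joined;
- $(k,t,i)$ and $(k+1,t',j)$ are joined whenever $i\le j$.

An edge between levels $k$ and $m$ is given the length $(h_k+h_m)/\kappa$. This equals $(\sqrt3-1)h_k$ for the first kind and $h_{k+1}$ for the second kind. Every edge at a vertex of level $k$ has length at least $h_{k+1}$, and any two vertices of level $k$ have a common neighbour of level $k+1$. Hence the infimum of the lengths of connecting paths defines a metric $d$ on $V$.

The diameter of the union of the levels $\ge k$ tends to $0$ as $k\to\infty$. A Cauchy sequence whose levels do not tend to infinity is eventually constant. So the completion of $V$ is $M=V\cup\{\bar x\}$ for a single point $\bar x$. For $v$ of level $k$,
$$d(v,\bar x)\ge\sum_{m>k}h_m=\frac{h_k}{\sqrt3-1}>h_k.$$

We claim that, for $v=(k,t,i)$ and $w\in M$,
$$d(v,w)<h_k\ \Longrightarrow\ \begin{cases}w\text{ lies in the column of }v,\ \text{ or}\\ w\text{ has level }k+1\text{ or }k+2\text{ and index}\ge i.\end{cases}\tag{5.5}$$
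Indeed, $w\ne\bar x$. Consider a path from $v$ of length less than $h_k$, and measure lengths in units of $h_k$.

- The first edge cannot lead to level $k-1$, since such an edge has length $1$.
- If the first edge stays in the column, the path ends there, because $\sqrt3-1+1/\sqrt3>1$.
- Suppose that the first edge leads to level $k+1$. A second edge back to level $k$ would give length $2/\sqrt3>1$. A second edge within a column would give length $1/\sqrt3+(\sqrt3-1)/\sqrt3=1$. So a second edge must lead to level $k+2$. There is no third edge, because $1/\sqrt3+1/3+1/(3\sqrt3)>1$.

The index does not decrease along an edge to the next level, and (5.5) follows.

Being separable, $M$ embeds isometrically into $X=\ell_\infty$ by the Fréchet embedding. We regard $M$ as a closed subset of $X$ with $\bar x=0$.

*Step 2: the mapping.* Let $\Theta$ be the countable set of finitely supported functions $V\to\mathbb Q$, and identify $Y=\ell_\infty$ with $\ell_\infty(\Theta)$. For $v$ of level $k$, put
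$$F(v):=\{y\in Y\mid y(\theta)\in h_k(\theta(v)+2\mathbb Z)\ \text{ for all }\theta\in\Theta\}.$$
Put $F(0):=Y$, and $F(x):=\varnothing$ for $x\notin M$. The values are closed and the points of $V$ are isolated in $M$, so the graph is closed. Rounding each coordinate shows that $d(y,F(v))\le h_k$ for every $y\in Y$.

Suppose, for a contradiction, that some $f\in\mathcal F_{lip}$ satisfies $\operatorname{lip}f(0)<\gamma<\kappa$ and $\operatorname{srg}(F+f)(0,0)>1$. Put $\Sigma:=(F+f)^{-1}(0)\subset M$. There is a $k_0$ such that $f$ is $\gamma$-Lipschitz on the union of the levels $\ge k_0$, and
$$d(v,\Sigma)<h_k\qquad\text{for every }v\text{ of level }k\ge k_0.\tag{5.6}$$
From now on we consider only levels $\ge k_0$. Fix $n\in\mathbb N$ with $(1-1/n)\kappa>\gamma$.

*Step 3: a forbidden configuration.* We show that there are no disjoint $n$-point sets $A,B\subset\Sigma$, each contained in a single level, such that every $a\in A$ is joined to every $b\in B$.

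Suppose that such sets exist, in levels $k$ and $m$. Choose a $\theta\in\Theta$ that takes all the values $0,\frac2n,\dots,\frac{2(n-1)}n$ on $A$, and also on $B$. Put $\phi(v):=-f(v)(\theta)$.

For $a\in A$ we have $-f(a)\in F(a)$. So the numbers $\phi(a)/h_k$ are $n$ distinct elements of $\frac2n\mathbb Z$, and
$$\max_A\phi-\min_A\phi\ge2(1-1/n)h_k.$$
The same holds for $B$ with $h_m$. Adding the two inequalities gives
$$\big(\max_A\phi-\min_B\phi\big)+\big(\max_B\phi-\min_A\phi\big)\ge2(1-1/n)(h_k+h_m).$$
Hence some $a\in A$ and $b\in B$ satisfy
$$\|f(a)-f(b)\|\ge(1-1/n)(h_k+h_m)\ge(1-1/n)\kappa\,d(a,b)>\gamma\,d(a,b),$$
which is impossible.

*Step 4: every column meets $\Sigma$.* By Step 3, a column contains fewer than $2n$ points of $\Sigma$. So each level contains only finitely many points of $\Sigma$.

Given a column of level $k$, choose a vertex $v$ in it whose index exceeds the indices of all points of $\Sigma$ in levels $k+1$ and $k+2$. By (5.6), some $w\in\Sigma$ satisfies $d(v,w)<h_k$. By (5.5), $w$ lies in the given column.

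*Step 5: infinite descent.* Choose one point of $\Sigma$ in each column. Let $\mu_k\in\mathbb N$ be the median of the indices of the $2k-1$ points chosen in level $k$. At least $k$ of these points have index $\le\mu_k$, and at least $k$ have index $\ge\mu_k$.

Let $k\ge\max\{k_0,n\}$ and suppose that $\mu_k\le\mu_{k+1}$. Take $n$ chosen points of level $k$ with index $\le\mu_k$, and $n$ chosen points of level $k+1$ with index $\ge\mu_{k+1}$. They form the configuration excluded in Step 3. Therefore
$$\mu_k>\mu_{k+1}\qquad\text{for all }k\ge\max\{k_0,n\}.\tag{5.7}$$
This is impossible for positive integers.

Hence $\operatorname{dist}^1_{lip}F(0,0)\ge1+\sqrt3$, and (4.5) gives equality. ∎

### 5.5 Semismooth\* perturbations

We prove Theorem 4.6. Put $\tau(t):=(1+t^2)^{1/6}$ and $\sigma(t):=\tau(t)\sin\tau(t)$. As $t\to+\infty$, the function $\sigma$ is unbounded above and below, while $\sigma'(t)\to0$. Define
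$$F_0(x):=x\,\sigma\big(\ln(1/|x|)\big)\quad(x\ne0),\qquad F_0(0):=0.\tag{5.8}$$
This function is continuous. It is semismooth\* at $0$ by (2.1), because
$$F_0(x)-xF_0'(x)=x\,\sigma'\big(\ln(1/|x|)\big)=o(|x|).$$

Let $f\in\mathcal F_{fclm+ss^*}$. On some interval $(0,\delta)$, it is locally Lipschitz and satisfies $|f(x)|\le mx$ for some $m>0$. At each point $x$ of differentiability in this interval, $(f'(x),-1)$ is a Fréchet normal to the graph. Hence
$$\Big|f'(x)-\frac{f(x)}x\Big|\le\varepsilon(x)(1+m)\max\{|f'(x)|,1\},$$
where $\varepsilon(x)\to0$ as $x\downarrow0$. Once $\varepsilon(x)(1+m)\le1/2$, this gives $|f'(x)|\le\max\{2m,1\}$. Consequently, $f'(x)-f(x)/x\to0$ as $x\downarrow0$ along the points of differentiability.

For large $t$, consider the locally Lipschitz function
$$b(t):=e^t(F_0+f)(e^{-t})=\sigma(t)+e^tf(e^{-t}).$$
With $x=e^{-t}$, we have $b'(t)=\sigma'(t)+f(x)/x-f'(x)$ almost everywhere. So the Lipschitz constant of $b$ on $[T,\infty)$ tends to $0$ as $T\to\infty$. Since $b-\sigma$ is bounded, $b$ takes every real value at arbitrarily large $t$.

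Fix $\beta>0$. Choose $t_k\to\infty$ with $b(t_k)=\beta$, and put $x_k:=e^{-t_k}$. For large $k$, the function $b$ is positive on $[t_k-1,t_k+1]$, so $F_0+f$ has no zero in $[x_k/e,\,ex_k]$. Thus
$$d\big(x_k,(F_0+f)^{-1}(0)\big)\ge x_k/2,\qquad|(F_0+f)(x_k)|=\beta x_k.$$
It follows that $\operatorname{srg}(F_0+f)(0,0)\le2\beta$. As $\beta>0$ is arbitrary, $F_0+f$ is not subregular at $(0,0)$. ∎

**Remark 5.3.** For every $f\in\mathcal F_{fclm}$, the function $F_0+f$ changes sign infinitely often as $x\downarrow0$. It therefore has zeros and local extrema accumulating at $0$, and it is neither strongly subregular nor regular at $(0,0)$. So Theorem 4.1 has no analogue for these two properties.

## References

1. Borwein, J.M., Preiss, D.: A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. Trans. Amer. Math. Soc. 303, 517–527 (1987)
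2. Chvátal, V., Lovász, L.: Every directed graph has a semi-kernel. In: Hypergraph Seminar, Lecture Notes in Math. 411, p. 175. Springer (1974)
3. Dontchev, A.L., Gfrerer, H., Kruger, A.Y., Outrata, J.V.: The radius of metric subregularity. Set-Valued Var. Anal. 28, 451–473 (2020). arXiv:1807.02198
4. Dontchev, A.L., Lewis, A.S., Rockafellar, R.T.: The radius of metric regularity. Trans. Amer. Math. Soc. 355, 493–517 (2003)
5. Dontchev, A.L., Rockafellar, R.T.: Regularity and conditioning of solution mappings in variational analysis. Set-Valued Anal. 12, 79–109 (2004)
6. Ekeland, I.: On the variational principle. J. Math. Anal. Appl. 47, 324–353 (1974)
7. Gfrerer, H.: First order and second order characterizations of metric subregularity and calmness of constraint set mappings. SIAM J. Optim. 21, 1439–1474 (2011)
8. Gfrerer, H., Kruger, A.Y.: Radius theorems for subregularity in infinite dimensions. Comput. Optim. Appl. 86 (2023). arXiv:2206.10347 (statement numbers refer to the arXiv version)
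9. Gfrerer, H., Kruger, A.Y.: The radius of metric regularity revisited. Set-Valued Var. Anal. 31 (2023). arXiv:2210.13790
10. Ioffe, A.D.: On robustness of the regularity property of maps. Control Cybernet. 32, 543–554 (2003)
11. Ioffe, A.D.: A Sard theorem for tame set-valued mappings. J. Math. Anal. Appl. 335, 882–901 (2007). arXiv:math/0607697
12. Plesník, J.: A heuristic for the p-center problem in graphs. Discrete Appl. Math. 17, 263–268 (1987)
13. Robinson, S.M.: Some continuity properties of polyhedral multifunctions. Math. Programming Stud. 14, 206–214 (1981)
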